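# Gaussian Process Based Search Without a Variance Floor: Exact Rate of Convergence and Allocation of Simulation Effort

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GPS-C algorithm for continuous optimization via simulation samples each solution in proportion to its probability of beating the current estimate of the optimal value. Its known guarantees come from a floor imposed on the conditional variance, which also makes the user's guess of the noise variance immaterial. We ask how wrong that guess may be when the floor is removed. Let $\kappa^2$ be the ratio of the guessed variance to the true one. For the Gaussian correlation function on a $d$-dimensional box, we prove that the mean error after $n$ observations is $n^{-\min\{1/2,\ \kappa^2(d+4)/4\}+o(1)}$. The variance may therefore be underestimated by a factor of $(d+4)/2$, and no more, without loss in the exponent. For $\kappa\le1$, the probability of missing the optimum by a fixed amount is $n^{-\kappa^2(d+4)/4+o(1)}$. The lower bounds rest on an exact allocation law: away from the optimum, the simulation effort converges to the arcsine distribution divided by the squared optimality gap, with an explicit constant.

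KEYWORDS: continuous optimization via simulation; Gaussian process regression; probability of false selection; rate of convergence; budget allocation.

## 1 Introduction

A random search algorithm for continuous optimization via simulation (COvS) must decide how much effort to spend on solutions that currently look inferior. Sun et al. (2014) proposed, for discrete problems, to let a Gaussian process decide: each solution is sampled in proportion to its conditional probability of exceeding the best estimated value. Bajer and Holeňa (2015) studied a similar rule numerically. Wang et al. (2021) developed the rule into the GPS-C algorithm for COvS problems. They proved that its estimate of the optimal value converges at the rate $\tilde O_p(n^{-1/(d+2)})$ when the correlation function is Gaussian.

GPS-C departs from the ideal rule in two ways. It replaces the unknown noise variance $\lambda^2$ by a guess $\tilde\lambda^2$, which multiplies the conditional variance by $\kappa^2=\tilde\lambda^2/\lambda^2$. It also clips the conditional mean and puts a floor under the conditional variance, so that the sampling density stays above a positive constant. This lower bound is the only property of the sampling distribution used in the analysis of Wang et al. (2021, 2025). It is why the guess has no effect on their rate, and it sends a fixed fraction of the budget to every region forever.

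We ask whether the rule can protect itself. *Without the floor, how far can the variance be underestimated before the search slows down, and where does the rule explore?* Two lines of earlier work bear on this question.

The first concerns rates and reliability. For the Gaussian correlation function, upper confidence bound methods and Thompson sampling attain average regret $\tilde O(n^{-1/2})$ (Srinivas et al. 2010, Iwazaki 2025, Takeno and Iwazaki 2026, Zheng 2026). These results use the true conditional variance or inflate it. With finitely many alternatives, the GPS rule resembles those of Honda and Takemura (2011) and Bian and Jun (2022). The result closest to ours is also for finitely many alternatives. Fan and Glynn (2021) show that an optimized Gaussian bandit algorithm has a polynomial regret tail whose exponent is the ratio of the assumed variance to the true one. We know of no published exact exponent for a Gaussian process algorithm on a continuous region.

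The second concerns allocation. With finitely many alternatives, effort inversely proportional to the squared optimality gap is classical (Lai and Robbins 1985, Chen et al. 2000, Ryzhov 2016). On continuous regions, Cai et al. (2021), Iwazaki (2025) and Takeno and Iwazaki (2026) bound the number of inferior samples by powers of $\log n$. These bounds give neither the leading term nor the locations of the samples.

Our main result, Theorem 3, is that the exponent governing the GPS rule is
$$a=\kappa^2\,(1+d/4).$$
The mean error is $n^{-\min\{1/2,a\}+o(1)}$ for every $\kappa>0$, and the probability of false selection is $n^{-a+o(1)}$ for $\kappa\le1$. The term $d/4$ has no counterpart with finitely many alternatives. It arises because the promising region around an interior optimum has volume about $n^{-d/4}$, so normalizing the density multiplies the weight of all other solutions by $n^{d/4}$. As a result, the rule tolerates a worse guess in higher dimensions. Our second result, Theorem 2, gives the leading term and the spatial distribution of the explorative samples.

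The results have limitations. We take one exact sample per iteration on a box, and we model the wrong guess as Wang et al. (2021) do, as an error in the overall scale. The statements are asymptotic, the logarithmic factors grow with $d$, and we report no experiments. For $\kappa>1$ we determine the exponent of the mean error but not that of false selection.

Section 2 sets up the problem. Section 3 proves the upper bounds, Section 4 the allocation law, and Section 5 the lower bounds. Section 6 concludes. The lemmas are proved in the Appendices.

## 2 The Problem and the Algorithm

We wish to maximize $g$ over $\mathcal X\subset\mathbb R^d$. The $t$-th experiment is run at $X_t\in\mathcal X$ and returns $g(X_t)+\varepsilon_t$. The following assumptions hold throughout.

**Assumption 1.** $\mathcal X=\prod_{i=1}^d[\underline x_i,\overline x_i]$ with $\underline x_i<\overline x_i$.

**Assumption 2.** The function $g$ is a Gaussian process with constant mean and covariance $\tau^2\exp\{-\sum_i\theta_i(x_i-y_i)^2\}$, where $\tau,\theta_i>0$. The noises are independent $\mathcal N(0,\lambda^2)$ variables, independent of $g$, with $\lambda>0$.

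Write $g^*=\max g$, and let $\Delta(x)=g^*-g(x)$ be the optimality gap. The volume of a set $A$ is $|A|$, and $\bar\Phi=1-\Phi$ is the standard normal tail. The letter $K$ denotes a positive constant that may change from line to line.

For a budget $n$, put $\ell=\log n$ and $\delta=n^{-1/2}$. We write $A\lesssim B$ if $A\le\ell^KB$ for all $n\ge n_0$, with deterministic $K$ and $n_0$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. The notation $\tilde O$ hides powers of $\log n$.

### 2.1 Gaussian Process Regression

Let $\mathcal F_t$ be generated by the first $t$ experiments, and let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on it. Given $\mathcal F_t$, the process $g$ is Gaussian with mean $\mu_t$ and variance $\sigma_t^2$.

As in Wang et al. (2021, Section 2.1 and the proof of Theorem 3), the algorithm uses noise variance $\tilde\lambda^2=\kappa^2\lambda^2$ and prior variance $\kappa^2\tau^2$. It thus computes $\mu_t$ correctly but believes the conditional variance to be $\kappa^2\sigma_t^2$.

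By shifting and rescaling, we take the prior mean to be $0$, $\lambda=1$ and $\theta_i=1/2$, except in the statements of the theorems. Then
$$g=\sum_{\alpha\in\mathbb N_0^d}\xi_\alpha\phi_\alpha,\qquad \phi_\alpha(x)=\tau e^{-\|x\|^2/2}\frac{x^\alpha}{\sqrt{\alpha!}},$$
with independent standard normal $\xi_\alpha$. There are $J(m)=\binom{m+d}{d}$ indices with $|\alpha|\le m$. Since $\alpha!\ge|\alpha|!\,d^{-|\alpha|}$,
$$\sum_{|\alpha|>m}\sup_{\mathcal X}|\phi_\alpha|\le(K^m/m!)^{1/2},\qquad m\ge1.\tag{1}$$

Let $\phi=(\phi_\alpha)_\alpha$, $\Sigma_t=(I+\sum_{s\le t}\phi(X_s)\phi(X_s)^\intercal)^{-1}$ and $u_t=\Sigma_t^{1/2}\phi$. The conditional covariance is $\langle u_t(x),u_t(y)\rangle$. Hence $\sigma_t=\|u_t\|$ is nonincreasing in $t$, and the first two derivatives of $u_t$ are bounded by $K$. For $h=\sum h_\alpha\phi_\alpha$ with $\|h\|^2=\sum h_\alpha^2$, we have
$$\frac{\tau^2}{1+t\tau^2}\le\sigma_t^2(x)\le\tau^2,\qquad h(x)^2\le\sigma_t^2(x)\Big(\|h\|^2+\sum_{s\le t}h(X_s)^2\Big).\tag{2}$$

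Let $\|\cdot\|_{C^2}$ be the largest of the suprema of a function's absolute value, gradient norm and Hessian operator norm. By Fernique's theorem, $\|g\|_{C^2}$ has a Gaussian tail. Also, $\|\mu_t\|_{C^2}\le\mathbb E_t\|g\|_{C^2}$.

We need three preliminary lemmas. The first is a version of the information gain bound of Srinivas et al. (2010).

**Lemma 1.** *For $s\le t_1<\dots<t_N$, $m\ge1$ and $J=J(m)$,*
$$\sum_{i=1}^N\log\big(1+\sigma_{t_i}^2(X_{t_i+1})\big)\le J\log\Big(1+\frac1J\sum_{i=1}^N\sigma_s^2(X_{t_i+1})\Big)+N\frac{K^m}{m!}.$$

The second says that the largest standardized error has nearly the tail of one normal variable. This phenomenon and its explanation by polynomial features are due to Zheng (2026, Theorem 3.2). We prove the form we need.

**Lemma 2.** *Let $Y_t=\sup_{\mathcal X}|g-\mu_t|/\sigma_t$. Then $\mathbb P_t\{Y_t>y\}\lesssim e^{-y^2/2}$, uniformly in $t\le2n$ and $0\le y\le\ell$.*

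The third describes the near-optimal sets $A(v)=\{x:\Delta(x)\le v\}$. For related bounds, see Zheng (2026) and the diameter bound of Ota discussed there.

**Lemma 3.** *For all $v,R>0$, $\mathbb P\{\operatorname{diam}A(v)>R\}\le Kv/R^2$. Almost surely, $g$ has a unique maximizer $x^*$, the ratio $\|x-x^*\|^3/\Delta(x)$ is bounded, and $\partial_ig(x^*)\ne0$ whenever $x_i^*\in\{\underline x_i,\overline x_i\}$.*

We also use a standard inequality. If $U_t\in[0,1]$ is adapted, then $\mathbb E_te^{-U_{t+1}}\le e^{-\mathbb E_tU_{t+1}/2}$, and therefore
$$\mathbb P\Big\{\sum_{t<n}U_{t+1}\le\tfrac12\sum_{t<n}\mathbb E_tU_{t+1}-y\Big\}\le e^{-y}.\tag{3}$$

### 2.2 The GPS-C Algorithm Without a Floor

For $t=0,1,\dots$, the algorithm performs two steps.

**Step 1 (Calculation).** Find a maximizer $\hat x_t$ of $\mu_t$, breaking ties measurably, and set
$$c_t=\mu_t(\hat x_t),\qquad z_t=\frac{c_t-\mu_t}{\sigma_t},\qquad p_t=\bar\Phi(z_t/\kappa),\qquad Z_t=\int_{\mathcal X}p_t .$$

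**Step 2 (Sampling).** Draw $X_{t+1}$ from the density $f_t=p_t/Z_t$ and simulate it once.

This is the density in Equation (8) of Wang et al. (2021) with the floor and the clipping removed. We measure the errors of the estimated value and of the estimated solution together, by
$$e_n=\max\{|c_n-g^*|,\ \Delta(\hat x_n)\}.$$
Throughout, $\beta=1+d/4$ and $a=\kappa^2\beta$.

## 3 Rate of Convergence

The upper bounds take three steps. We first show that, in most iterations, the sampling distribution sits on a small set. We deduce that every solution with a large conditional variance must then look very unpromising. Finally, we bound the probability that such a solution is nevertheless optimal.

### 3.1 The Concentration of the Sampling Distribution

Let $\bar\sigma_t^2=\int\sigma_t^2f_t$. Let $\Omega_n$ be the event that
$$\|g\|_{C^2}\le\ell,\qquad \max_{t\le2n}\|\mu_t\|_{C^2}\le\ell,\qquad \max_{t\le2n}Y_t\le\ell,\qquad\sum_{t<n}\bar\sigma_t^2\le\ell^{d+2}.$$
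Its complement is negligible. The first two conditions follow from the Gaussian tail of $\|g\|_{C^2}$ and Jensen's inequality, and the third from Lemma 2. For the fourth, Lemma 1 with $s=0$ and $m=\lceil\ell\rceil$ gives $\sum_{t<n}\sigma_t^2(X_{t+1})\le K\ell^{d+1}$, and we apply (3) with $y=\ell^2$.

Call $t\in[n/2,n)$ *calm* if $\|\mu_t\|_{C^2}\le\ell$ and $\bar\sigma_t^2\le\ell^{d+3}\delta^2$. This property is $\mathcal F_t$-measurable. On $\Omega_n$, at most $n/\ell$ iterations in $[n/2,n)$ are not calm.

The next lemma turns integral bounds into pointwise ones. It uses boxes that are thin in the directions where $\mu_t$ is steep:
$$w_i(x,v)=\frac{\ell^{-3}v}{\sqrt v+|\partial_i\mu_t(x)|},\qquad Q(x,v)=\{y\in\mathcal X:|y_i-x_i|\le w_i(x,v)\text{ for all }i\}.$$

**Lemma 4.** *If $t$ is calm, $z_t(x)\le2\ell$ and $0<v\le\sigma_t(x)$, then*
$$p_t(x)\,\Big(\max_{Q(x,v)}\sigma_t^2\Big)\prod_iw_i(x,v)\lesssim\int_{Q(x,v)}p_t\sigma_t^2 .$$

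Divide each side of $\mathcal X$ into $\lceil\delta^{-1/2}\rceil$ equal parts, and call the resulting boxes *cells*. Let $b_i(x)=\min\{x_i-\underline x_i,\overline x_i-x_i\}$.

**Lemma 5.** *There is a random variable $M_n\ge1$ with $\mathbb EM_n\lesssim1$, and for each calm $t$ an $\mathcal F_t$-measurable compact set $C_t$, such that:*

*(i) $Z_t\le|C_t|$.*

*(ii) On $C_t$ we have $z_t\le\ell$, $\sigma_t\lesssim\delta$, and $|\partial_i\mu_t|\min\{b_i,\sqrt\delta\}\lesssim\delta$ for all $i$.*

*(iii) On $\Omega_n$, the last bound also holds with $g$ in place of $\mu_t$, and the number $N_t$ of cells meeting $C_t$ is at most $M_n$.*

Lemma 5 does not assume that the search has found the global optimum. It holds equally when the search is trapped at a wrong peak.

### 3.2 The Sampling Weight of an Uncertain Solution

**Proposition 1.** *Let $t$ be calm, $z_t(x)\le2\ell$ and $v=\sigma_t(x)\ge\delta$. Put $R=\sqrt v+\max_{y\in C_t}\|y-x\|$. Then*
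$$p_t(x)\lesssim N_t\,(R^2/v)^{d/2}\,(\delta/v)^{2\beta}.$$

*Proof.* Write the last bound in Lemma 5(ii) as $|\partial_i\mu_t|\min\{b_i,\sqrt\delta\}\le\ell^{K_1}\delta$. Let $s_i=|\partial_i\mu_t(x)|$, and call $i$ *steep* if $s_i>\ell^{K_1+2}R$.

If $i$ is steep and $y\in C_t$, then $|\partial_i\mu_t(y)|\ge s_i-\ell R\ge s_i/2>\ell^{K_1}\sqrt\delta$. This forces $b_i(y)<\sqrt\delta$, and hence $b_i(y)\lesssim\delta/s_i$. Summing over the cells that meet $C_t$ gives
$$|C_t|\lesssim N_t\prod_{\text{steep}}\frac{\delta}{s_i}\prod_{\text{other}}\sqrt\delta .$$
We also have $w_i(x,v)\gtrsim v/s_i$ for steep $i$ and $w_i(x,v)\gtrsim v/R$ for the others. By Lemma 4 and calmness,
$$p_t(x)\,v^2\prod_iw_i(x,v)\lesssim Z_t\delta^2\le|C_t|\delta^2 .$$
Combining these bounds,
$$p_t(x)\lesssim N_t\Big(\frac\delta v\Big)^2\prod_{\text{steep}}\frac\delta v\prod_{\text{other}}\frac{R\sqrt\delta}{v}.$$
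Each of the last $d$ factors is at most $(\delta/v)^{1/2}(R^2/v)^{1/2}$, and $2+d/2=2\beta$. □

### 3.3 The Rate of Convergence of the Algorithm

**Theorem 1.** *For every $\kappa>0$,*
$$e_n=\tilde O(n^{-1/2})\ \text{ almost surely},\qquad \mathbb Ee_n=\tilde O\big(n^{-\min\{1/2,a\}}\big).$$
*If $\kappa\le1$, then $\mathbb P\{e_n>\epsilon\}=\tilde O(n^{-a})$ for every fixed $\epsilon>0$.*

*Proof.* **Step 1: reduction to one calm iteration.** Let $T$ be the first calm iteration. Set $T=n$ if there is none, which does not happen on $\Omega_n$.

By Lemma 5(ii), there is a deterministic $\delta'$ with $\delta\le\delta'\lesssim\delta$ and the following property. On $\Omega_n$, all points of $C_T$ satisfy $\sigma_T\le\delta'$, $g\ge c_T-\delta'$, and $\mu_t\ge c_T-\delta'$ for $T\le t\le2n$. Since $C_T$ is nonempty, $g^*$ and these $c_t$ are at least $c_T-\delta'$. Define
$$V=\max\big\{\ell\delta',\ \sup\{\sigma_T(x):g(x)\ge c_T-\delta'\}\big\}.$$
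On $\Omega_n$ we have $\sigma_T(x^*)\le V$.

Fix $v>0$, and let $S$ be the first $t\in[n,2n]$ with $\sigma_T(\hat x_t)>v$, or $\infty$ if there is none. On $\{S<\infty\}$, the event $g(\hat x_S)\ge c_S$ has probability $1/2$ given $\mathcal F_S$. Together with $\Omega_n$, this event implies $V>v$.

On $\Omega_n\cap\{V\le v,\ S=\infty\}$, every $t\in[n,2n]$ satisfies $|c_t-g(\hat x_t)|\le\ell v$ and $g^*-c_t\le\ell v$. Therefore
$$\mathbb P\Big\{\max_{n\le t\le2n}e_t>2\ell v\Big\}\le3\,\mathbb P(\{V>v\}\cap\Omega_n)+3\,\mathbb P(\Omega_n^c).\tag{4}$$

**Step 2: a pathwise bound on $V$.** Put
$$\Lambda=e^{\min\{Y_T,\ell\}^2/2},\qquad D_n=1+\sup_{v\ge\delta}\frac{(\operatorname{diam}A(v))^2}{v}.$$
Integrating the tail in Lemma 2 gives $\mathbb E_T\Lambda\lesssim1$. For each $v\ge\delta$, the ratio in $D_n$ is at most $K/\delta$, so its mean is at most $K\ell$ by Lemma 3. For $v\ge1$ it is at most $K$. Summing over the $O(\ell)$ dyadic values in $[\delta,2]$ gives $\mathbb ED_n\lesssim1$.

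Define the $\mathcal F_T$-measurable objects
$$B(v)=\{\sigma_T\le v,\ z_T\le2\ell\},\qquad H(v)=1+(\operatorname{diam}B(v))^2/v .$$
Suppose $\Omega_n$ holds and $V>\ell\delta'$, and let $x$ attain the supremum in $V$. Then $z_T(x)\le Y_T+1/\ell$, so $p_T(x)\gtrsim\Lambda^{-1/\kappa^2}$. Both $x$ and $C_T$ lie in $B(V)$. Proposition 1 gives
$$(V/\delta)^{2\beta}\lesssim\Lambda^{1/\kappa^2}N_T\,H(V)^{d/2}\qquad\text{on }\Omega_n,\tag{5}$$
and this is trivial when $V=\ell\delta'$.

On $\Omega_n$ we also have $g^*\le c_T+\ell V$, and $g\ge c_T-3\ell v$ on $B(v)$. Thus $B(v)\subset A(4\ell v)$ for $v\ge V$, and
$$N_T\le M_n,\qquad\sup_{v\ge V}H(v)\le4\ell D_n\qquad\text{on }\Omega_n.\tag{6}$$

**Step 3: separating the estimation error from the geometry.** The variables $\Lambda$, $M_n$ and $D_n$ are dependent, so we replace the last two by their conditional means. Let
$$\bar M=\mathbb E_TM_n,\qquad\bar D=\mathbb E_TD_n,\qquad\Theta=(\bar M\bar D^{d/2})^{1/(2\beta)}=\bar M^{2/(d+4)}\bar D^{d/(d+4)}.$$
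The two exponents sum to less than one. Hence $1\le\Theta\le\bar M+\bar D$ and $\mathbb E\Theta\lesssim1$.

Let $\Omega_n'=\{\mathbb P_T(\Omega_n)\ge0.9\}$, whose complement is negligible by Markov's inequality. On $\Omega_n'$, the event
$$\Omega_n\cap\{\Lambda\le10\,\mathbb E_T\Lambda,\ M_n\le10\bar M,\ D_n\le10\bar D\}$$
has conditional probability at least $0.6$. On this event, (5) and (6) give $V\le v_1:=\ell^{K}\delta\Theta$ for a suitable $K$. By (6) again, the event implies
$$N_T\le10\bar M,\qquad\sup_{v\ge v_1}H(v)\le40\ell\bar D.\tag{7}$$
Statement (7) is $\mathcal F_T$-measurable and has positive conditional probability on $\Omega_n'$. It therefore holds almost surely on $\Omega_n'$. Inserting it into (5) when $V>v_1$, we obtain
$$V\lesssim\delta\,\Theta\,\Lambda^{1/(2a)}\qquad\text{on }\Omega_n\cap\Omega_n'.$$

**Step 4: conclusion.** Let $\gamma=\min\{1,2a\}$. Then
$$\mathbb E\big[(V/\delta)^\gamma;\ \Omega_n\cap\Omega_n'\big]\lesssim\mathbb E[\Theta\,\mathbb E_T\Lambda]\lesssim1 .$$
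Markov's inequality and (4) yield
$$\mathbb P\Big\{\max_{n\le t\le2n}e_t>\epsilon\Big\}\lesssim(\delta/\epsilon)^\gamma,\qquad0<\epsilon\le2\ell.\tag{8}$$
Take $\epsilon=\ell^K\delta$ with $K$ large. The Borel–Cantelli lemma along $n=2^k$ gives the almost sure rate. Since $e_n\le2\ell$ on $\Omega_n$ and $\sup_n\mathbb Ee_n^2<\infty$, integrating (8) gives $\mathbb Ee_n\lesssim\delta^\gamma$.

Finally, fix $\epsilon>0$ and let $\kappa\le1$. If $\Omega_n$ holds and $V>\epsilon/(2\ell)$, then $H(V)\lesssim1$, and (5) gives $\Lambda N_T^{\kappa^2}\gtrsim n^a$. By (7),
$$\mathbb E[\Lambda N_T^{\kappa^2};\ \Omega_n']\lesssim\mathbb E\bar M\lesssim1 .$$
Markov's inequality and (4) prove the last claim. □

## 4 Allocation of the Simulation Effort

To show that Theorem 1 is sharp, we must show that inferior regions remain uncertain. This needs proof, because $g$ is analytic and the many samples near $x^*$ carry information about all of $\mathcal X$. We first find the size of $Z_t$, which determines when a region is revisited, and then count the visits.

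The arguments in this section are pathwise, and constants may depend on the sample point. Let $j$ be the number of coordinates of $x^*$ that lie at a bound, and put
$$\beta_j=1+\frac{d+j}4,\qquad L_n=2\kappa^2\beta_j\log n .$$

### 4.1 The Normalizing Constant and the Conditional Variance

For a fixed design, $\sigma_t(x)$ is at most the root mean square error of any average of the observations. Hence, if a box $Q$ contains $N$ of the first $t$ design points,
$$\sigma_t\le N^{-1/2}+K\operatorname{diam}Q\qquad\text{on }Q.\tag{9}$$

**Lemma 6.** *Almost surely, $\sup_t\|\mu_t\|_{C^2}<\infty$, $\mu_t\to g$ uniformly, and $\hat x_t\to x^*$.*

**Proposition 2.** *Almost surely:*

*(i) $Z_t\ge t^{1-\beta_j}/K$ for large $t$, and $\sum_{n/4\le t<n}Z_t^{-1}=n^{\beta_j+o(1)}$.*

*(ii) $z_t(X_{t+1})^2\le(1+o(1))L_t$.*

*(iii) For every $\eta>0$ and all large $n$, $\sqrt{L_n}\,\sigma_n\le\Delta+\eta$ on $\mathcal X$.*

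*Proof.* (i) For large $t$, we have $\partial_i\mu_t(\hat x_t)=0$ in the $d-j$ coordinates where $x^*$ is not at a bound. Take a box in $\mathcal X$ with a corner at $\hat x_t$, with sides $t^{-1/4}$ in these coordinates and $t^{-1/2}$ in the others. On it, $c_t-\mu_t\le Kt^{-1/2}$, so $z_t$ is bounded by (2). Its volume is $t^{1-\beta_j}$. This proves the first claim and the upper bound on the sum.

For the lower bound, let $n=2^k$ be large. By the Borel–Cantelli lemma, $\Omega_n$ holds and $M_n\le\ell^K$. For calm $t$, the sets $C_t$ shrink to $x^*$ by Lemmas 5(ii) and 6. In each of the $j$ coordinates at a bound, Lemmas 3 and 5(iii) then give $b_i\le\ell^K\delta$ on $C_t$. Hence
$$Z_t\le|C_t|\le\ell^K\delta^{j+(d-j)/2}=\ell^Kn^{1-\beta_j}.$$
At least $n/3$ iterations are calm. Every interval $[n/4,n)$ contains a dyadic block $[2^{k-1},2^k)$, so the bound extends to all $n$.

(ii) For rational $b>0$,
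$$\mathbb P_t\{z_t(X_{t+1})^2>2\kappa^2b\log t\}\le|\mathcal X|\,t^{-b}/Z_t .$$
By (i), this is summable when $b>\beta_j$. Apply the conditional Borel–Cantelli lemma.

(iii) Divide $\mathcal X$ into $\lceil\ell\rceil^d$ congruent boxes of diameter $O(1/\ell)$. By (3) and the Borel–Cantelli lemma, for all large $n$ each such box $Q$ contains at least $\frac12\sum_{t<n}\int_Qf_t-\ell^2$ of the first $n$ points.

Suppose $\sqrt{L_n}\sigma_n(x)>\Delta(x)+\eta$ for some $x\in Q$, with $n$ large. For $y\in Q$ and $n/4\le t<n$, Lemma 6 and the Lipschitz continuity of $\sigma_n$ give
$$c_t-\mu_t(y)\le\Delta(x)+\eta/3,\qquad\sqrt{L_n}\,\sigma_t(y)\ge\Delta(x)+2\eta/3 .$$
Thus $z_t(y)^2\le(1-\eta')L_n$, where $\eta'>0$ depends only on $\eta$ and $\max\Delta$. It follows that $p_t(y)\ge n^{-(1-\eta')\beta_j-o(1)}$. By (i), $Q$ contains at least $n^{\eta'\beta_j-o(1)}$ points. Then (9) gives $\sigma_n(x)\le K/\ell$, which contradicts $\sigma_n(x)>\eta/\sqrt{L_n}$. □

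The acceptance–rejection scheme of Wang et al. (2021) accepts a proposal with probability $2Z_t/|\mathcal X|$. By part (i), the conditional mean numbers of proposals in the first $n$ iterations add up to $n^{\beta_j+o(1)}$.

### 4.2 The Allocation Law

Let $\varpi$ be the product arcsine distribution on $\mathcal X$, with density
$$\prod_{i=1}^d\frac1{\pi\sqrt{(x_i-\underline x_i)(\overline x_i-x_i)}} .$$
Put
$$m_n=\frac{\log\log n}{\log\log\log n},\qquad I_n=\frac{m_n^d}{d!},\qquad\zeta_n(A)=\frac{\#\{t\le n:X_t\in A\}}{L_nI_n}.$$
The choice of $m_n$ comes from Stirling's formula:
$$K^{\pm m}\,m!=\ell^{\,r+o(1)}\qquad\text{if }m/m_n\to r>0.\tag{10}$$
In view of (1), about $I_n$ features matter at variance $1/\ell$.

The next three lemmas control the samples near $x^*$, give a local lower bound on the effort, and give a matching bound on its total.

**Lemma 7.** *Almost surely, $\limsup_n\int\Delta^4\,d\zeta_n<\infty$.*

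**Lemma 8.** *Almost surely, $\liminf_n\int\varphi\,d\zeta_n\ge\int\varphi\Delta^{-2}d\varpi$ for all continuous $\varphi\ge0$ with compact support in $\operatorname{int}(\mathcal X)\setminus\{x^*\}$.*

**Lemma 9.** *Almost surely, $\limsup_n\int_{\{\Delta\ge\epsilon\}}\Delta^2\,d\zeta_n\le1$ for all $\epsilon>0$.*

**Theorem 2.** *Let $\kappa>0$. Almost surely, for all continuous $\varphi$ on $\mathcal X$ that vanish near $x^*$,*
$$\lim_{n\to\infty}\frac{\sum_{t\le n}\varphi(X_t)}{m_n^d\,\log n}=\frac{(d+j+4)\,\tilde\lambda^2}{2\,d!}\int_{\mathcal X}\frac{\varphi(x)}{(g^*-g(x))^2}\,\varpi(dx).$$

*Proof.* By Lemma 9, the measures $\Delta^2\zeta_n$ are vaguely relatively compact on $\mathcal X\setminus\{x^*\}$, and every limit point has mass at most one. By Lemma 8, every limit point dominates the probability measure $\varpi$. Hence $\Delta^2\zeta_n\to\varpi$ vaguely. Undoing the normalization $\lambda=1$ multiplies $L_n$ by $\lambda^2$, and $2\kappa^2\lambda^2\beta_j=(d+j+4)\tilde\lambda^2/2$. □

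With the floor, every inferior region of positive volume receives a number of samples linear in $n$. Without it, the number is of order $m_n^d\log n$. Given $g$, the limit depends on the guessed noise variance but not on the true one, and not on $\tau$ or the $\theta_i$.

The factor $\Delta^{-2}$ is the one known from ranking and selection. The factor $\varpi$ is the limit of optimal designs for polynomial regression of growing degree (Bloom et al. 2010). Lemmas 8 and 9 are guided by the relation between maximal variance and determinants in Kiefer and Wolfowitz (1960) and Wynn (1970). The theorem also gives an exact form, for this algorithm, of the preference for the boundary studied by Bånkestad et al. (2026).

## 5 The Exact Rate of Convergence

**Theorem 3.** *Let $a=(\tilde\lambda/\lambda)^2(d+4)/4$. For every $\tilde\lambda>0$,*
$$\mathbb E|c_n-g^*|=n^{-\min\{1/2,\,a\}+o(1)} .$$
*In particular, the exponent is $1/2$ if and only if $\tilde\lambda^2\ge2\lambda^2/(d+4)$. If $\tilde\lambda\le\lambda$, then for every $\epsilon>0$,*
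$$\mathbb P\{g(\hat x_n)<g^*-\epsilon\}=n^{-a+o(1)} .$$
*The lower bound in the last display holds for every $\tilde\lambda>0$.*

*Proof.* The upper bounds follow from Theorem 1. By (2),
$$\mathbb E|c_n-g^*|\ge\mathbb E\,(g(\hat x_n)-c_n)^+=\frac{\mathbb E\sigma_n(\hat x_n)}{\sqrt{2\pi}}\ge\frac{n^{-1/2}}K .$$
It remains to show that $\mathcal B_n=\{\Delta(\hat x_n)>\epsilon,\ g^*-c_n>\epsilon\}$ has probability at least $n^{-a-o(1)}$.

Fix $\eta\in(0,1)$. Let $\mathcal E$ be the event that $x^*$ is interior and $\max\Delta>\epsilon/\eta$. The span of the $\phi_\alpha$ is dense in $C(\mathcal X)$, so the prior has full support and $\mathbb P(\mathcal E)>0$. On $\mathcal E$ we have $L_n=2a\log n$.

Work on $\mathcal E$, and apply Theorem 2 to $\varphi=(\Delta-\epsilon/\eta)^+$ at times $n$ and $\lfloor n^{1+\eta}\rfloor$. The ratio of the later sum to the earlier one tends to $1+\eta$. So for every large $n$ there is a $t\in[n,n^{1+\eta}]$ such that $x=X_{t+1}$ has $\Delta(x)>\epsilon/\eta$. By Proposition 2(ii) and Lemma 6,
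$$\sigma_n(x)\ge\sigma_t(x)\ge\frac{(1-o(1))\,\Delta(x)}{\sqrt{(1+\eta)L_n}},\qquad c_n+2\epsilon-\mu_n(x)\le(1+2\eta+o(1))\,\Delta(x).$$
Consequently, for all large $n$,
$$\mathbb P_n\{g^*>c_n+2\epsilon\}\ge\sup_{y\in\mathcal X}\bar\Phi\Big(\frac{c_n+2\epsilon-\mu_n(y)}{\sigma_n(y)}\Big)\ge n^{-a(1+3\eta)^3}.$$
The point $x$ depends on the future, but it serves only to bound an $\mathcal F_n$-measurable supremum from below.

By Proposition 2(iii) and Lemma 6, $L_n\sigma_n^2(\hat x_n)\to0$. Hence $\mathbb P_n\{g(\hat x_n)>c_n+\epsilon\}$ decays faster than every power of $n$. Almost surely on $\mathcal E$, therefore,
$$\mathbb P_n(\mathcal B_n)\ge\tfrac12n^{-a(1+3\eta)^3}\qquad\text{for all large }n .$$
Fatou's lemma gives $\liminf_nn^{a(1+3\eta)^3}\mathbb P(\mathcal B_n)\ge\mathbb P(\mathcal E)/2$. Let $\eta\to0$. □

Theorems 1 and 3 show where the cost of a poor guess appears. Almost every run eventually converges at the rate $\tilde O(n^{-1/2})$, whatever the guess, so an in-probability rate does not reveal the cost. It lies in the rare runs that are still far from optimal at time $n$. These runs dominate the mean error, at the level of exponents, exactly when $\tilde\lambda^2<2\lambda^2/(d+4)$. In dimension ten, for example, the variance may be underestimated by a factor of seven.

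## 6 Conclusions

The GPS sampling rule needs no floor to converge. Normalizing its density already amplifies exploration by a power of $n$ that grows with the dimension. We determined the resulting exponents of the mean error and, for $\tilde\lambda\le\lambda$, of false selection, together with the limiting allocation of the explorative samples.

Three questions remain. The first is the exponent of false selection for $\tilde\lambda>\lambda$, where unusually flat objectives may matter. The second is the effect of guessing the ratio $\lambda^2/\tau^2$ wrongly as well, which changes the conditional mean. The third is the extension to general convex regions and to correlation functions of finite smoothness.

## References

Bajer L, Holeňa M (2015) Model guided sampling optimization for low-dimensional problems. arXiv:1508.07741.

Bånkestad M, Jarl S, Sjölund J (2026) Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561.

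Bian J, Jun KS (2022) Maillard sampling: Boltzmann exploration done optimally. *AISTATS*.

Bloom T, Bos L, Levenberg N, Waldron S (2010) On the convergence of optimal measures. *Constructive Approximation* 32:159–179.

Cai X, Gomes S, Scarlett J (2021) Lenient regret and good-action identification in Gaussian process bandits. *ICML*.

Chen CH, Lin J, Yücesan E, Chick SE (2000) Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* 10:251–270.

Fan L, Glynn PW (2021) The fragility of optimized bandit algorithms. arXiv:2109.13595.

Honda J, Takemura A (2011) An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning* 85:361–391.

Iwazaki S (2025) Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12:363–366.

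Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6:4–22.

Matoušek J (2002) *Lectures on Discrete Geometry* (Springer).

Ryzhov IO (2016) On the convergence rates of expected improvement methods. *Operations Research* 64(6):1515–1528.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Sun L, Hong LJ, Hu Z (2014) Balancing exploitation and exploration in discrete optimization via simulation through a Gaussian process-based search. *Operations Research* 62(6):1416–1438.

Takeno S, Iwazaki S (2026) On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Wang X, Hong LJ, Jiang Z, Shen H (2021) Gaussian process based search for continuous optimization via simulation. Preprint.

Wang X, Hong LJ, Jiang Z, Shen H (2025) Gaussian process-based random search for continuous optimization via simulation. *Operations Research*, doi:10.1287/opre.2021.0303.

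Wynn HP (1970) The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics* 41:1655–1664.

Zheng Y (2026) Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

## Appendix A

This appendix proves the lemmas on the sampling distribution and the allocation.

### Proof of Lemma 4

Drop the index $t$ and write $Q=Q(x,v)$. For large $n$ we have $|Q|\ge\prod_iw_i$. By Taylor's theorem, $|\mu(y)-\mu(x)|\le K\ell^{-3}v$ on $Q$, and $u$ is within $K\ell^{-6}v$ of an affine map there.

Let $\hat\sigma=\max_Q\sigma=\sigma(y_0)$, so that $\hat\sigma\ge\sigma(x)\ge v$. The set $Q'=y_0+\ell^{-3}(Q-y_0)$ lies in $Q$ and has volume $\ell^{-3d}|Q|$. For $y\in Q'$, the triangle inequality gives
$$\sigma(y)\ge(1-\ell^{-3})\hat\sigma-\ell^{-3}\hat\sigma-K\ell^{-6}v\ge(1-K\ell^{-3})\hat\sigma .$$
Since $z(x)\le2\ell$, it follows that $z(y)\le z(x)+K\ell^{-2}$. We have $|(\log\bar\Phi)'(s)|\le1+s$ for $s\ge0$, so $p(y)\ge p(x)/2$ for large $n$. Integrate $p\sigma^2$ over $Q'$. □

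### Proof of Lemma 5

Drop the index $t$. Let $v_0=\tau/\sqrt{1+n\tau^2}$, which is of order $\delta$ and is at most $\sigma$ by (2). Write $Q(x)=Q(x,v_0)$, $w_i(x)=w_i(x,v_0)$ and $\hat\sigma(x)=\max_{Q(x)}\sigma$.

If $y\in Q(x)$, then $|\partial_i\mu(y)-\partial_i\mu(x)|\le K\ell^{-2}\sqrt{v_0}$, so $w_i(x)$ and $w_i(y)$ agree within a factor of two. Hence, for each $y$,
$$\int_{\mathcal X}\frac{\mathbb 1\{y\in Q(x)\}}{\prod_iw_i(x)}\,dx\le8^d .$$
Lemma 4 and Fubini's theorem now give
$$\int_{\{z\le\ell\}}p\,\hat\sigma^2\lesssim\int p\,\sigma^2\lesssim Z\delta^2 .$$
We have $z\le1$ on $Q(\hat x)$, so $Z\gtrsim\delta^d$. Thus $\int_{\{z>\ell\}}p\le|\mathcal X|e^{-\ell^2/(2\kappa^2)}\le Z/4$. By Markov's inequality, for a suitable $K$ the set
$$C=\{z\le\ell,\ \hat\sigma\le\ell^K\delta\}$$
satisfies $\int_Cp\ge Z/2$. Since $p\le1/2$, this proves (i).

Let $x\in C$ and $h=\min\{b_i(x),\sqrt\delta\}$. Moving from $x$ by $h$ in the ascending direction of coordinate $i$ stays in $\mathcal X$. Therefore $h|\partial_i\mu(x)|\le c-\mu(x)+\ell\delta\lesssim\delta$, which proves (ii).

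On $\Omega_n$ we have $|g-\mu|\lesssim\delta$ on $Q(x)$. This box contains a segment of length $w_i(x)$ that starts at $x$ and is parallel to axis $i$. Taylor's theorem gives $w_i(x)|\partial_i(g-\mu)(x)|\lesssim\delta$, so
$$|\partial_ig(x)|\lesssim\sqrt\delta+|\partial_i\mu(x)| .$$
Multiplying by $h$ proves the first part of (iii).

Call a cell *critical* if, for every $i$, it either touches a facet orthogonal to axis $i$ or has $|\partial_ig|\le\ell^K\sqrt\delta$ at its center. For a suitable $K$, the bound just proved shows that on $\Omega_n$ every cell meeting $C$ is critical. Let $M_n$ be the number of critical cells. Corner cells are critical, so $M_n\ge1$. The partial derivatives of $g$ at a point are independent $\mathcal N(0,\tau^2)$ variables, so
$$\mathbb EM_n\le\big(2+\lceil\delta^{-1/2}\rceil\,\ell^K\sqrt\delta/\tau\big)^d\lesssim1 .\qquad\square$$

### Proof of Lemma 7

By Lemma 2 and the Borel–Cantelli lemma, $Y_t\le2\sqrt{\log t}$ eventually. With Proposition 2(ii), this gives
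$$\Delta(X_{t+1})\le|g^*-c_t|+K\sqrt{\log t}\,\sigma_t(X_{t+1}).$$
The fourth powers of the first term are summable by Theorem 1.

For the second term, consider the window $s=\lceil\sqrt n\rceil\le t<n$. By Proposition 2(iii), $\sigma_s^2\le v:=K/\ell\le1$ on $\mathcal X$. For $i\ge1$, let $N^{(i)}$ count the $t$ in the window with $\sigma_t^2(X_{t+1})>2^{-i}v$.

Apply Lemma 1 to these times with $m=\lceil2m_n\rceil+i$. By (10), for large $n$ and all $i$ we have $K^m/m!\le2^{-i}v/4$. Also $J=J(m)\le KI_ni^d$. So $y=N^{(i)}2^{-i}v/J$ satisfies $y/4\le\log(1+2^iy)$, which implies $y\le Ki$. Therefore
$$\sum_{s\le t<n}\sigma_t^4(X_{t+1})\le\sum_{i\ge1}N^{(i)}(2^{1-i}v)^2\le KI_nv\sum_{i\ge1}i^{d+1}2^{-i}.$$
The window thus contributes at most $KI_n\ell$ to $\sum_t(\log t)^2\sigma_t^4(X_{t+1})$. Repeat the argument with $s$ in place of $n$, and so on. The logarithms decrease geometrically, so the total is at most $KI_n\ell$. □

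### Proof of Lemma 8

Fix $\eta\in(0,1)$. By Lemma 3, $\|x-x^*\|^{12}\le K\Delta(x)^4$. Approximate the continuous function $\sqrt{\varphi(x)}\,e^{\|x\|^2/2}\|x-x^*\|^{-6}$ uniformly by a polynomial $P$, so closely that
$$\psi(x)=e^{-\|x\|^2/2}\|x-x^*\|^6P(x)\qquad\text{satisfies}\qquad|\psi^2-\varphi|\le\eta\Delta^4\ \text{ on }\mathcal X .$$

Let $m=\lfloor(1-\eta)m_n\rfloor$ and $J=J(m)$. Let $\mathcal K(x,y)=\sum_{|\alpha|\le m}T_\alpha(x)T_\alpha(y)$, where the $T_\alpha$ are the product Chebyshev polynomials, orthonormal in $L^2(\varpi)$. Map each side of $\mathcal X$ affinely to $[-1,1]$ and write the coordinates as $\cos\vartheta_i$. Then
$$T_\alpha^2=\prod_{i:\alpha_i>0}(1+\cos2\alpha_i\vartheta_i).$$
Hence $\rho_m(x)=\mathcal K(x,x)/J\le2^d$. Moreover, $\rho_m\to1$ locally uniformly in the interior. Indeed, only $O(m^{d-1})$ indices have a zero component, and any sum of $\cos2k\vartheta$ over consecutive $k$ is at most $1/|\sin\vartheta|$ in absolute value.

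For fixed $x$, the function $h=\psi\,\mathcal K(x,\cdot)$ is $e^{-\|y\|^2/2}$ times a polynomial in $y$. That polynomial has degree $m+O(1)$ and coefficients bounded by $K^m$. By (10), $\|h\|^2\le K^mm!=o(L_n)$, uniformly in $x$. Inequality (2) gives
$$\frac{\psi(x)^2\mathcal K(x,x)^2}{\sigma_n^2(x)}\le o(L_n)+\sum_{t\le n}\psi(X_t)^2\mathcal K(x,X_t)^2 .$$
Integrate against $\varpi$, use $\int\mathcal K(x,y)^2\varpi(dx)=\mathcal K(y,y)$, and divide by $L_nJ^2$:
$$\int\frac{\psi^2\rho_m^2}{L_n\sigma_n^2}\,d\varpi\le o(1)+\frac{I_n}J\int\psi^2\rho_m\,d\zeta_n .$$
By Proposition 2(iii) and Fatou's lemma, the lower limit of the left side is at least $\int\varphi\Delta^{-2}d\varpi-K\eta$. By Lemma 7, the lower limit of the right side is at most $(1-\eta)^{-d}(\liminf_n\int\varphi\,d\zeta_n+K\eta)$. These last two constants do not depend on $\eta$. Let $\eta\to0$. □

### Proof of Lemma 9

Fix $\epsilon>0$ and let $\chi=\varpi\{\Delta\le\epsilon\}\in(0,1]$. For $r>0$, define
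$$F_n(r)=\frac1{L_nI_n}\sum_{t\le n^r}\Delta(X_t)^2\,\mathbb 1\{\Delta(X_t)\ge\epsilon\}.$$
Note that $L_{n^r}=rL_n$ and $I_{n^r}/I_n\to1$. By Lemma 7 and Helly's theorem, every subsequence has a further subsequence along which $F_n$ converges pointwise to a nondecreasing $F$. Lemmas 7 and 8 give
$$(1-\chi)r\le F(r)\le Kr/\epsilon^2 .$$

**Step 1: an integral inequality.** Let $r_1<r_2$ be continuity points of $F$. Consider the points $X_t$ with $n^{r_1}<t\le n^{r_2}$ and $\Delta(X_t)\ge\epsilon$, and put $s=\lfloor n^{r_1}\rfloor$. Proposition 2 and Lemma 6 give, uniformly over these points,
$$\log\big(1+\sigma_{t-1}^2(X_t)\big)\ge(1-o(1))\frac{\Delta(X_t)^2}{L_t},\qquad\sigma_s^2(X_t)\le(1+o(1))\frac{\Delta(X_t)^2}{r_1L_n}.$$
Apply Lemma 1 to them with $m=\lceil(1+\eta)m_n\rceil$. There are $O(L_nI_n)$ such points, so the last term of Lemma 1 tends to zero by (10). Divide by $I_n$, pass to the limit, and let $\eta\to0$. We obtain
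$$\int_{r_1}^{r_2}\frac{dF(r)}r\le\log\Big(1+\frac{F(r_2)-F(r_1)}{r_1}\Big).\tag{11}$$

**Step 2: solving the inequality.** When $r_2=2r_1$, (11) says that $y=(F(2r_1)-F(r_1))/r_1$ satisfies $y/2\le\log(1+y)$. Hence $y\le3$. Summing over dyadic scales and using $F(0+)=0$ gives $F(r)\le3r$ outside a countable set, and then everywhere by monotonicity.

Write $F(r)=r(1-\chi+q(r))$, so that $0\le q\le3$. Integration by parts shows that the left side of (11) equals
$$q(r_2)-q(r_1)+(1-\chi)\log\frac{r_2}{r_1}+\int_{r_1}^{r_2}q(r)\frac{dr}r .$$
The right side is at most $\log(r_2/r_1)+\log(1+q(r_2))$. Let $G(y)=y-\log(1+y)$, which is strictly increasing on $[0,\infty)$ with $G(0)=0$. Then
$$G(q(r_2))+\int_{r_1}^{r_2}q(r)\frac{dr}r\le q(r_1)+\chi\log\frac{r_2}{r_1}.\tag{12}$$

Choose continuity points with $r_2>1$ and $\log(r_2/r_1)=\chi^{-1/2}$. By (12), the average of $q$ over $(r_1,r_2)$ with respect to $dr/r$ is at most $4\sqrt\chi$. So some continuity point $r_1'\in(r_1,r_2)$ has $q(r_1')\le4\sqrt\chi$. Applying (12) to $r_1'$ and $r_2$ gives $G(q(r_2))\le5\sqrt\chi$.

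Now let $r_2\downarrow1$. Since the subsequence was arbitrary,
$$\limsup_nF_n(1)\le1+G^{-1}(5\sqrt\chi).$$
Decreasing $\epsilon$ can only increase the left side, and it sends $\chi$ to zero. This proves the lemma. □

## Appendix B

This appendix proves the preliminary lemmas.

### Proof of Lemma 1

Let $\Gamma$ be the Gram matrix of the vectors $u_s(X_{t_i+1})$. By the chain rule for determinants, $\log\det(I+\Gamma)=\sum_i\log(1+v_i)$. Here $v_i$ is the conditional variance at $X_{t_i+1}$ for the design consisting of the first $s$ points and the earlier selected points. That design is part of the first $t_i$ points, so $v_i\ge\sigma_{t_i}^2(X_{t_i+1})$.

By (1) and $\Sigma_s\preceq I$, all the vectors lie within squared distance $K^m/m!$ of one $J$-dimensional subspace. The eigenvalues of $\Gamma$ beyond the largest $J$ therefore sum to at most $NK^m/m!$. Apply $\log(1+y)\le y$ to these eigenvalues and Jensen's inequality to the others. □

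### Proof of Lemma 2

Given $\mathcal F_t$, the coefficients of $g-\mu_t$ in the $\phi_\alpha$ are centered Gaussian with covariance $\Sigma_t\preceq I$. Take $m=\lceil\ell^2\rceil$ and $J=J(m)$.

By (1), the part with $|\alpha|>m$ has pointwise standard deviation and expected supremum at most $e^{-2\ell^2}$. Its supremum is thus at most $e^{-\ell^2}$, except with probability $e^{-\ell^2}$.

The remaining part is $e^{-\|x\|^2/2}\langle\xi,P(x)\rangle$, where $\xi$ is standard normal in $\mathbb R^J$ and $P$ is a polynomial map of degree at most $m$. Also $\|\xi\|\le3\sqrt J$, except with probability $e^{-\ell^2}$. Since $\sigma_t\ge\delta/K$, the map $P$ does not vanish on $\mathcal X$. Outside the two exceptional events,
$$Y_t\le\sup_{x}|\langle\xi,\omega(x)\rangle|+\frac1{2\ell},\qquad\omega=P/\|P\| .$$

We use the sign pattern bound: $s$ real polynomials of degree at most $k$ in $d$ variables realize at most $K(sk)^d$ patterns in $\{-,0,+\}^s$, where $K$ depends only on $d$ (Matoušek 2002, Section 6.2).

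Let $N=\lceil6J\ell\rceil$. The signs of $P_i$ and $P_i^2-(k/N)^2\|P\|^2$, for $i\le J$ and $k\le N$, determine every $\omega_i$ to within $1/N$. The number of patterns is at most a power of $\ell$. Choose one point of $\mathcal X$ for each pattern that occurs there. Replacing $x$ by its representative changes $\langle\xi,\omega(x)\rangle$ by at most $3J/N\le1/(2\ell)$. A union bound gives, for $y\le\ell$,
$$\mathbb P_t\{Y_t>y\}\lesssim\bar\Phi(y-1/\ell)+e^{-\ell^2}\lesssim e^{-y^2/2}.\qquad\square$$

### Proof of Lemma 3

Fix $\alpha$ with $|\alpha|\le1$, and condition on $g_0=g-\xi_\alpha\phi_\alpha$. The function $F(s)=\max_{\mathcal X}(g_0+s\phi_\alpha)$ is convex and $\tau$-Lipschitz. Its second difference $W_h(s)=F(s+h)+F(s-h)-2F(s)$ is therefore nonnegative, with $\int W_h\le2\tau h^2$. Since $\xi_\alpha$ has a bounded density, $\mathbb EW_h(\xi_\alpha)\le Kh^2$.

For $x,y\in A(v)$, we have $W_h(\xi_\alpha)\ge h(\phi_\alpha(x)-\phi_\alpha(y))-2v$. Take $h=4v/R$. By Markov's inequality, the oscillation of $\phi_\alpha$ on $A(v)$ exceeds $R$ with probability at most $Kv/R^2$.

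Each coordinate $x_i$ is a ratio $\phi_\alpha/\phi_0$ with $|\alpha|=1$, and $\phi_0$ is bounded away from zero. So $\operatorname{diam}A(v)$ is at most $K$ times the largest of these $d+1$ oscillations, which proves the tail bound.

By the Borel–Cantelli lemma, $\operatorname{diam}A(2^{-k})\le2^{-k/3}$ for all large $k$. This gives uniqueness and the growth bound.

Finally, fix a facet orthogonal to axis $i$. On it, the processes $g$ and $\partial_ig$ are uncorrelated and hence independent. At a measurably chosen maximizer of $g$ over the facet, $\partial_ig$ is therefore $\mathcal N(0,\tau^2)$ and almost surely nonzero. If $x^*$ lies on the facet, it is that maximizer. □

### Proof of Lemma 6

The martingale $\mathbb E_t\|g\|_{C^2}$ converges, so $\sup_t\|\mu_t\|_{C^2}<\infty$ almost surely.

Suppose $\lim_t\sigma_t(x)>0$ for some $x$. The $\sigma_t$ are uniformly Lipschitz, so they are bounded away from zero on every small enough dyadic sub-box $Q\ni x$. Then $f_t$ is bounded below on $Q$, uniformly in $t$. By the conditional Borel–Cantelli lemma, applied to the countably many dyadic sub-boxes, $Q$ is sampled infinitely often. For small $Q$ this contradicts (9). Hence $\sigma_t\to0$ pointwise, almost surely.

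We finish as in Wang et al. (2021, Proposition 1). Dominated convergence gives $\mathbb E(g(x)-\mu_t(x))^2=\mathbb E\sigma_t^2(x)\to0$, so the martingale $\mu_t(x)$ converges almost surely to $g(x)$. This holds simultaneously on a countable dense set, and equicontinuity makes the convergence uniform. Uniqueness of $x^*$ then gives $\hat x_t\to x^*$. □
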